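# Exponentially Narrow Bounds in Causal Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the inequality constraints of Kang and Tian can determine a nonidentifiable causal effect almost exactly. Suppose that the graph has bounded degree and that the variables other than the treatments and their children rarely leave a baseline value. Under an overlap condition, we derive bounds whose width is exponentially small in the length of the shortest confounding path from the treatments to their children. The bounds assume nothing about the hidden variables beyond the graph, and do not deteriorate with the size of the graph. For a single treatment, we prove an exponential lower bound in every graph. We also show that the decay can fail once the data are less sparse.

## 1 Introduction

A causal Bayesian network relates the nonexperimental distribution $P(v)$ to the distributions $P_t(v)$ that result from setting some variables $T$ to values $t$. When there are hidden variables, $P(v)$ may fail to determine $P_t(v)$. Call a sequence of observed variables a *confounding path* if every two consecutive members share a hidden parent. For a single variable $X$, the distribution $P_x(v)$ is identifiable if and only if no confounding path joins $X$ to one of its children [Tian and Pearl, 2002a]. Neither this criterion nor its extension to general effects [Shpitser and Pearl, 2006] distinguishes a path of length one from a path of length one thousand.

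An effect that is not identifiable can still be bounded. The natural bounds of [Manski, 1990] have width $1-P(t)$, and [Balke and Pearl, 1994] obtained sharp bounds in the instrumental variable model. For arbitrary graphs, [Kang and Tian, 2006] found a system of inclusion-exclusion inequalities on the interventional distributions, and proposed using it to bound interventions that have not been performed. Their procedure takes time exponential in the size of a c-component, that is, a maximal set connected by confounding paths. It extracts only some consequences of the system, and how much the system says about an unmeasured effect was left open.

Sharp bounds are now known to be the optima of polynomial programs [Zhang *et al.*, 2022, Duarte *et al.*, 2024], which are exponentially large in general. Complete constraints can be listed when each c-component has one hidden variable [Sachs *et al.*, 2026], and [Bellot, 2026] characterizes when a linear program suffices if each has at most two. These results do not say how wide the bounds are in a large c-component. Consider the model in Figure 1, in which adjusting for the covariates opens a path of colliders.

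$$X \leftrightarrow Z_1 \leftrightarrow \cdots \leftrightarrow Z_{L-1} \leftrightarrow Y, \qquad X\to Y, \qquad X \leftarrow Z_k\to Y \ \text{ for all } k$$

Figure 1: Each bidirected edge stands for a separate hidden parent.

The effect $P_x(y)$ is not identifiable for any $L$. The size of collider bias has been studied in linear models and in small binary models [Greenland, 2003, Ding and Miratrix, 2015, Nguyen *et al.*, 2019], and approximate identification has been obtained by assuming a confounder of low entropy [Jiang *et al.*, 2023]. These analyses restrict the hidden variables or the mechanisms that they enter.

In this paper, we show that the constraints of Kang and Tian force approximate identification, under conditions that involve only the graph and the observed distribution. If the data are sparse at a sufficiently small level $\epsilon$, all solutions of the constraints lie close to one explicit formula (Theorem 1). For a single treatment, with bounded degrees, domains and overlap constant, the worst-case width of the sharp bounds is

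$$\epsilon^{\Theta(L)} \tag{1}$$

for large $L$, where $L$ is the length of the shortest confounding path from the treatment to a child. The criterion of Tian and Pearl corresponds to $L=\infty$. There is also a phase transition. In graphs of degree $d$ the decay holds for $\epsilon\le(3d)^{-10}$ and can fail completely for $\epsilon=20/d$. For covariate adjustment with tree-structured confounding, we find the transition exactly.

We read the inclusion-exclusion inequalities as describing events with a dependency graph, as in the local lemma [Erdős and Lovász, 1975, Shearer, 1985]. The proof borrows the two-copy expansion of [von Dreifus *et al.*, 1995], the use of nonadjacent witnesses from [Alon, 1991], and the fractional moments of [Aizenman and Molchanov, 1993]. Decay of conditional correlations has been proved for sparse codes [Kudekar and Macris, 2009] and for weakly perturbed Gibbs states [Zhang and Gopalakrishnan, 2025]. In those works the small parameter belongs to a given mechanism. Here the mechanisms are unknown, and every estimate must come from $P(v)$.

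## 2 Causal Bayesian Networks and Their Constraints

A *semi-Markovian model* has a directed acyclic graph $G$ over observed variables $V=\{V_1,\ldots,V_n\}$ and independent hidden root variables $U$. All domains are finite, but those of the hidden variables may be arbitrarily large. We number $V$ in a topological order, identify $V_i$ with $i$, and write $V^{(i)}=\{1,\ldots,i\}$. For $S\subseteq V$, let

$$Q[S](v)=P_{v\setminus s}(v)=\sum_u P(u)\prod_{i\in S}P(v_i|pa_i,u^i), \tag{2}$$

where $pa_i$ and $u^i$ are the values of the observed and hidden parents of $V_i$. The *confounding graph* $H$ joins two observed variables when they share a hidden parent. Its connected components are the c-components, and $\mathrm{dist}$ denotes distance in $H$.

The functions (2) have the following properties. The first three are the equality constraints of [Tian and Pearl, 2002b], and the last is Lemma 4 of [Kang and Tian, 2006].

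(Q1) $Q[\emptyset]=1$, and $Q[S]$ depends only on the values of $S$ and its observed parents.

(Q2) $Q[S\cup S']=Q[S]\,Q[S']$ if $S$ and $S'$ are disjoint and no edge of $H$ joins them.

(Q3) $\sum_{s'}Q[S]=Q[S\setminus S']$ if $S'\subseteq S$ has no children in $S\setminus S'$.

(Q4) For every $S\subseteq V$ and every $v$,

$$\sum_{S'\subseteq V\setminus S}(-1)^{|S'|}\,Q[S\cup S'](v)\ge 0. \tag{3}$$

We call any family $\{Q[S]\}$ *feasible* for $P$ if it satisfies (Q1)-(Q4) and $Q[V]=P$. Every model on $G$ that induces $P$ gives a feasible family. By (Q3), $\sum_sQ[S]=1$ and $Q[V^{(i)}](v)=P(v^{(i)})$. Throughout the paper $P$ is strictly positive, and every observed variable has at most $q$ values.

The *width* of the effect of $T=t$ at $P$ is the supremum of the total variation distance $\|P_t-P_t'\|$ over pairs of models on $G$ that induce $P$. Equivalently, it is the greatest length of the sharp interval for the post-intervention probability of an event.

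## 3 Decay of Confounding

Fix a nonempty treatment set $T$, and let $J$ be the set of its children outside $T$. Put

$$E=T\cup J,\qquad m=|E|,\qquad L=\mathrm{dist}(T,J)\in\{1,2,\ldots,\infty\}. \tag{4}$$

Let $D$ be the undirected graph obtained from $H$ by joining each variable *outside* $E$ to its observed parents, and let $d\ge2$ bound the degrees in $D$. Arrows into $E$ are not counted, so $d=2$ in Figure 1. We write $N_H[\cdot]$ and $N_D[\cdot]$ for closed neighborhoods.

Give each variable a baseline value, denoted $0$. We call $P$ *$\epsilon$-sparse* if

$$P(V_k\ne0\text{ for all }k\in F)\le\epsilon^{|F|}\qquad\text{for all }F\subseteq V\setminus E. \tag{5}$$

For example, (5) holds if each variable outside $E$ records an event that has probability at most $\epsilon$ in every stratum of its predecessors. The treatments and their children need not be rare.

We first restate the inequality constraints in probabilistic terms.

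**Lemma 1** *Let $Q$ be feasible, and fix $v$. There are $\{0,1\}$-valued random variables $\xi_1,\ldots,\xi_n$ such that*

$$\mathbb E\prod_{k\in S}\xi_k=Q[S](v)\qquad\text{for all }S\subseteq V. \tag{6}$$

*If $S$ and $S'$ are disjoint and no edge of $H$ joins them, then $\xi_S$ and $\xi_{S'}$ are independent. Moreover, $Q[S](v)$ is positive and nonincreasing in $S$.*

**Proof:** Take the left side of (3) as the probability that $\{k:\xi_k=1\}=S$. Möbius inversion gives (6), and $Q[\emptyset]=1$ shows that the probabilities sum to one. By (Q2) all mixed moments of $\xi_S$ and $\xi_{S'}$ factorize, which gives independence. Monotonicity follows from (6), and then $Q[S]\ge Q[V]>0$. ■

Next we bound the mechanism of a variable whose neighborhood is at baseline.

**Lemma 2** *Let $Q$ be feasible for an $\epsilon$-sparse $P$. If $N_D[k]\cap E=\emptyset$ and $v$ is zero on $N_D[k]$, then*

$$Q[\{k\}](v)\ge1-(d+1)\epsilon. \tag{7}$$

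**Proof:** Let $v'$ be any configuration that is zero on $N_D[k]$. This set contains the parents of $k$, so $Q[\{k\}](v')=Q[\{k\}](v)$. Monotonicity and (Q2) give

$$P(v')\le Q[\{k\}](v)\;Q[V\setminus N_H[k]](v').$$

Sum over all such $v'$. The last factor sums to at most one, because $v'$ is fixed on $N_H[k]$. The left side sums to at least $1-(d+1)\epsilon$ by (5). ■

For $E'\subseteq E$ and $i\notin E'$, define the function of $v$

$$c_{E'}(i)=\frac{Q[V^{(i)}\setminus E']}{Q[V^{(i-1)}\setminus E']}. \tag{8}$$

This is the probability of $v_i$ given its predecessors, in the experiment that fixes $E'$. We have

$$c_\emptyset(i)=P(v_i|v^{(i-1)}),\qquad Q[V\setminus E']=\prod_{i\notin E'}c_{E'}(i). \tag{9}$$

By (Q2), fixing one more variable $j$ leaves $c_{E'}(i)$ unchanged when $i$ and $j$ lie in different c-components. The next lemma shows that this remains nearly true for distant variables in the same c-component. Let

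$$\Gamma(v)=\sum_{E'\subset E}\ \sum_{j\in E\setminus E'}\ \sum_{\substack{i\notin E'\\ \mathrm{dist}(i,j)\ge L/2}}\left|\log\frac{c_{E'}(i)}{c_{E'\cup\{j\}}(i)}\right|. \tag{10}$$

**Lemma 3** *Let $0<\epsilon\le(3d)^{-10}$, and put*

$$\rho=18\,(d^{10}\epsilon)^{1/3}<\frac12,\qquad \delta=\left(\frac{24\,q\,d^3}{\rho}\right)^{(m+1)/2}\rho^{\,L/(4d+4)}. \tag{11}$$

*If $Q$ is feasible for an $\epsilon$-sparse $P$, then*

$$\sum_vP(v)\min\{1,\Gamma(v)\}\le\delta^2/4. \tag{12}$$

The proof is given in the Appendix. The bound does not depend on $n$, although (10) has on the order of $n$ terms and a typical $v$ may have on the order of $\epsilon n$ nonzero entries.

## 4 Bounds on Causal Effects

Write $v=(t,w)$, where $w$ lists the values of $V\setminus T$. Let $B=\{i:\mathrm{dist}(i,T)<L/2\}$, so that $T\subseteq B$ and $B\cap J=\emptyset$. Split $P$ into the two factors

$$a(v)=\prod_{i\in B}P(v_i|v^{(i-1)}),\qquad b(v)=\prod_{i\notin B}P(v_i|v^{(i-1)}). \tag{13}$$

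For a fixed intervention $t$, define

$$\hat P(t',w)=a(t',w)\,b(t,w),\qquad \hat P_t(w)=\sum_{t'}\hat P(t',w). \tag{14}$$

Summing in reverse topological order shows that $\hat P$ is a probability distribution. Eq. (14) is the identification formula of [Tian and Pearl, 2002a], with a ball around the treatment in place of its c-component.

Even an identifiable effect is poorly determined when the treatment levels do not overlap. We measure overlap by the two weights

$$\omega_1(w)=\frac{\sum_{t'}a(t',w)}{a(t,w)},\qquad \omega_2(t',w)=\frac{b(t,w)}{b(t',w)}. \tag{15}$$

The first is an inverse propensity score and the second is a likelihood ratio. Let $\kappa^2$ be the larger of their expectations under $\hat P$. Like $\epsilon$ and $\hat P_t$, the constant $\kappa$ is computable from $P$.

**Theorem 1** *Let $P$ be $\epsilon$-sparse with $0<\epsilon\le(3d)^{-10}$, and let $\delta$ be given by (11). For every feasible family, the distribution $P_t(w)=Q[V\setminus T](t,w)$ satisfies*

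$$\|P_t-\hat P_t\|\le\kappa\,\delta. \tag{16}$$

*In particular, in every model on $G$ that induces $P$, and for every outcome set $Y\subseteq V\setminus T$,*

$$\hat P_t(y)-\kappa\delta\ \le\ P_t(y)\ \le\ \hat P_t(y)+\kappa\delta. \tag{17}$$

**Proof:** Let $h(w)=\prod_{i\in B\setminus T}c_E(i)$. No variable outside $E$ has a parent in $T$, so by (Q1) this product does not depend on the values of $T$.

By (9), $P_t(w)=\prod_{i\notin T}c_T(i)$. For $i\in B\setminus T$, change $c_T(i)$ into $c_E(i)$ by adding the members of $J$ to the subscript one at a time. Each of them is at distance at least $L/2$ from $i$. For $i\notin B$, change $c_T(i)$ into $c_\emptyset(i)$ by removing the members of $T$, which are also at distance at least $L/2$ from $i$. Each step corresponds to a different term of (10), so

$$P_t(w)\ge e^{-\Gamma(t,w)}\,h(w)\,b(t,w). \tag{18}$$

To bound $h$, evaluate the following ratio at $(t',w)$:

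$$\pi(t',w)=\frac{Q[V\setminus J]}{Q[V\setminus E]}=\frac{1}{h(w)}\prod_{i\in B}c_J(i)\prod_{i\notin B\cup J}\frac{c_J(i)}{c_E(i)}. \tag{19}$$

The denominator $Q[V\setminus E]$ does not depend on $t'$, and (Q3) gives $\sum_{t'}\pi(t',w)=1$. In the first product of (19), change $c_J(i)$ into $c_\emptyset(i)$. In the second, change $c_J(i)$ into $c_E(i)$. The steps again correspond to different terms of (10), so

$$h(w)=\sum_{t'}h(w)\,\pi(t',w)\ \ge\ \sum_{t'}e^{-\Gamma(t',w)}a(t',w). \tag{20}$$

Let $\phi=\min\{1,\Gamma\}$. From (18) and (20),

$$\|P_t-\hat P_t\|=\sum_w\big(\hat P_t(w)-P_t(w)\big)^+\le\sum_{t',w}\hat P(t',w)\,\big[\phi(t,w)+\phi(t',w)\big]. \tag{21}$$

Now $\hat P_t(w)=\omega_1P(t,w)$ and $\hat P(t',w)=\omega_2P(t',w)$. By the Cauchy-Schwarz inequality, each of the two sums on the right of (21) is at most $\kappa\,(\sum_vP(v)\phi(v)^2)^{1/2}$. Since $\phi^2\le\phi$, Lemma 3 bounds each by $\kappa\delta/2$. ■

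For example, suppose that $V$ consists of covariates $Z$, followed by a treatment $X$ and its child $Y$. Then (14) becomes the adjustment formula

$$\hat P_x(y)=\sum_zP(y|x,z)P(z). \tag{22}$$

Adjusting for all the covariates may open exponentially many collider paths. Under the conditions of the theorem, their combined bias is exponentially small in the length of the shortest one.

Long confounding paths are the typical case in large random graphs of bounded degree. Fix the directed edges, and place a connected graph $H$ on $V$ by a uniformly random bijection, where the two maximum degrees sum to at most $d$. Then $P_x(v)$ is nonidentifiable for every $X$ that has a child. At most $d^r$ other vertices lie within distance $r$ of $X$, so $L\le\frac12\log_dn$ has probability at most $d\sqrt n/(n-1)$. For fixed $d$, $q$ and $\epsilon\le(3d)^{-10}$, the width is therefore $O(\kappa n^{-c})$ with $c>0$, for all but an expected $O(\sqrt n)$ variables.

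### 4.1 Bounds From Auxiliary Experiments

Theorem 1 can use experimental data in two ways.

(i) Suppose that $P_s$ has been measured for a set $S$ disjoint from $T$. It is the nonexperimental distribution of a model on the graph with $S$ deleted. If it is sparse, the theorem bounds $P_{st}$. The experiment then needs to cut only the short confounding paths.

(ii) Suppose that each variable $k\notin E$ is meant to compute a function $f_k$ of its parents, and that tests of the individual mechanisms show $P_{pa_k}(V_k=f_k(pa_k))\ge1-\epsilon$ for all $pa_k$. Read "$v_k=0$" as "$v_k=f_k(pa_k)$" in (5) and in the Appendix. Then (7) holds by assumption, and this was the only reason for including directed edges in $D$. The theorem therefore holds with $D=H$, for feasible families that agree with the tests, and with no restriction on the directed edges.

## 5 Tightness of the Bounds

Our lower bounds use a noisy form of the parity constructions familiar from proofs of nonidentifiability [Tian and Pearl, 2002a, Shpitser and Pearl, 2006]. In them, $X$ and $Y$ take the values $\pm1$ and $X\to Y$.

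**Lemma 4** *Let the hidden variables $\sigma$ be independent uniform signs. Let the mechanisms of $Z=V\setminus\{X,Y\}$ depend only on $\sigma$, and be unchanged when all signs are reversed. Let $\sigma_X$ and $\sigma_Y$ be hidden parents of $X$ and $Y$, and put $\mu(z)=\mathbb E[\sigma_X\sigma_Y|z]$. Then the distribution*

$$P(x,y,z)=\tfrac14P(z)\big(1+\tfrac12xy\,\mu(z)\big) \tag{23}$$

*is induced by two models whose distributions $P_x$ are at distance $\frac14\mathbb E|\mu(Z)|$.*

**Proof:** In the first model, let $P(x|\sigma)=\frac12(1+\frac12x\sigma_X)$ and $Y=\sigma_Y$. By symmetry each sign has conditional mean zero given $z$. This gives (23), and also $P_x(y,z)=\frac12P(z)$.

In the second model, let $\sigma_X$ be constantly $1$, let $X$ be a fair coin, and let $P(y|x,\sigma)=\frac12(1+\frac12xy\sigma_Y)$. By symmetry the distribution of $(Z,\sigma_X\sigma_Y)$ is unchanged. This gives (23) again, but now $P_x(y,z)=\frac12P(z)(1+\frac12xy\mu(z))$. ■

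If all of $Z$ are parents of $Y$, we may multiply $Y$ by the sign of $\mu(Z)$ in both models. The same gap then appears in the single number $P_x(Y=1)$.

**Proposition 1** *Let $G$ be any graph with binary observed variables, let $T=\{X\}$ with $L<\infty$, and let $0<\epsilon\le\frac12$. There is an $\epsilon$-sparse $P$ with $\kappa\le2$ at which the width is at least $\frac14(2\epsilon)^{L-1}$.*

**Proof:** Take a shortest confounding path $X,Z_1,\ldots,Z_{L-1},Y$ from $X$ to a child. Choose hidden parents $\sigma_1,\ldots,\sigma_L$ for its edges. They are distinct because the path is shortest. Put

$$P(Z_k=1|\sigma)=\epsilon(1+\sigma_k\sigma_{k+1}),$$

and let the variables off the path be independent Bernoulli($\epsilon$). The products $\sigma_k\sigma_{k+1}$ are independent uniform signs, so the $Z_k$ are independent Bernoulli($\epsilon$). Also $\mu=\prod_k\mathbb E[\sigma_k\sigma_{k+1}|Z_k]$, where each factor has mean zero and mean absolute value $2\epsilon$. Lemma 4 gives the width.

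Under (23), the members of any proper subset of the path are independent. So the only factor in (13) that depends on $x$ belongs to the last path variable in the topological order, and changing $x$ multiplies it by at most $3$. Hence $\omega_1\le4$ and $\omega_2\le3$. ■

Theorem 1 and Proposition 1 together give (1). The next result shows that the sparsity threshold must shrink polynomially with the degree.

**Proposition 2** *Let $d=10r$ for an integer $r\ge2$, and let $\epsilon=20/d$. For arbitrarily large $L$, there are a graph with $m=q=2$ and degree bound $d$, and an $\epsilon$-sparse $P$ with $\kappa\le2$, at which the width is at least $\frac15$.*

**Proof:** Glue two complete binary trees of depth $\ell$ along their corresponding leaves. Place a hidden sign at each node, with $\sigma_X$ and $\sigma_Y$ at the two roots. For each edge, with end signs $\sigma$ and $\sigma'$, create $2r$ binary observed children of these two signs. Half of them equal $1$ with probability $\frac\epsilon2(1+\sigma\sigma')$, and half with probability $\frac\epsilon2(1-\sigma\sigma')$. These variables form $Z$. The degrees are at most $10r$, we have $L=2\ell+1$, and (5) holds even conditionally on the signs.

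Call an edge *revealed* if one of its variables equals $1$, in which case $Z$ determines $\sigma\sigma'$. Edges are revealed independently with probability $1-(1-\epsilon)^r\ge1-e^{-2}$. An edge and its mirror image are thus both revealed with probability $\beta>0.74$. A branching process with Binomial$(2,\beta)$ offspring survives with probability $(2\beta-1)/\beta^2>0.87$. With at least this probability a revealed path joins the roots, and then $|\mu(Z)|=1$. Lemma 4 gives a distance greater than $0.21$.

To make $P$ strictly positive, multiply each product $\sigma\sigma'$ in the mechanisms by a constant slightly below $1$. By continuity the distance remains above $\frac15$. In the order $Z,X,Y$ we have $\omega_1=2$ and $\omega_2\le3$. ■

### 5.1 The Exact Threshold for Forests

The constant in Theorem 1 is conservative. For models such as Figure 1, we can use the hidden variables directly and remove the smallness condition. Define

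$$\psi(p)=\begin{cases}\sqrt{p/2}&p\le\frac12,\\ p^{3/4}(1-p)^{1/4}&p\ge\frac12,\end{cases}\qquad \lambda(p)=\psi(p)+\psi(1-p). \tag{24}$$

The two pieces of $\psi$ are strictly concave and have the same value and slope at $\frac12$. Hence $\lambda$ is strictly concave, and $\lambda(p)<\lambda(\frac12)=1$ for $p\ne\frac12$. For example, $\lambda(0.05)<0.62$.

**Proposition 3** *Let $V$ consist of a treatment $X$, its child $Y$, and binary covariates $Z$ that have no observed parents. Let $H$ be a forest containing the path $X,Z_1,\ldots,Z_{L-1},Y$. If $P(x|z)\ge\eta$ for all $z$, then every model satisfies*

$$\Big|P_x(y)-\sum_zP(y|x,z)P(z)\Big|\le\frac1{4\eta}\prod_{k=1}^{L-1}\lambda\big(P(Z_k=1)\big). \tag{25}$$

**Proof:** Since $H$ has no triangle, each hidden variable has at most two children. We may assume one hidden variable per edge, after merging duplicates and summing out those with a single child.

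Suppose first that $H$ is just the path, with hidden variables $U_1,\ldots,U_L$. Fix $z$. Regard $P(z_k|u_k,u_{k+1})$ as the kernel of an operator $A_k$ from $L^2(U_{k+1})$ to $L^2(U_k)$. Let $s_1\ge s_2$ be its two largest singular values, and let $p=P(z_k)$. The kernel takes values in $[0,1]$, so $s_1^2+s_2^2\le p$. Also $s_1\ge\langle1,A_k1\rangle=p$. Maximizing under these two constraints gives $s_1s_2\le\psi(p)^2$.

Let $A=A_1\cdots A_{L-1}$, $f=P(x|z,U_1)$ and $g=P(y|x,z,U_L)$. Let $C_z$ be the covariance of $f$ and $g$ given $z$. Then

$$C_z=P(x|z)\,\big[P(y|x,z)-P_x(y|z)\big], \tag{26}$$

$$P(z)^2C_z=\langle f,Ag\rangle\langle1,A1\rangle-\langle f,A1\rangle\langle1,Ag\rangle. \tag{27}$$

The determinant (27) is unchanged by centering $f$ and $g$, which then have norms at most $\frac12$. Its absolute value is therefore at most $\frac14s_1(A)s_2(A)$. The product $s_1s_2$ is submultiplicative, since it is the norm of the second exterior power. Using $|C_z|\le\frac14$, we get

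$$P(z)|C_z|\le\tfrac12P(z)|C_z|^{1/2}\le\tfrac14\prod_k\psi(P(z_k)).$$

Summing over $z$ and using (26) gives (25).

For a general forest, condition on the values $z'$ of the covariates off the path, and sum out the hidden variables off the path. Branches attached to different path vertices are independent, so the result is a path model. It satisfies (25) with $P(Z_k=1|z')$ in place of $P(Z_k=1)$. These conditional probabilities are functions of independent branches. Averaging over $z'$ and applying Jensen's inequality to each factor completes the proof. ■

The bias thus decays exponentially whenever the path covariates have means bounded away from $\frac12$. At mean $\frac12$, the construction of Proposition 1 and the remark after Lemma 4 give bias $\frac14$ in Figure 1 for every $L$.

## 6 Conclusion

For sparse data, the constraints of Kang and Tian make distant parts of one c-component behave almost like separate c-components. This yields explicit bounds on nonidentifiable effects in graphs of any size. For the effect of one variable on all the others, the worst-case width is governed by the length of the shortest path that obstructs identification. Eq. (16) also gives a test of the graph when both $P$ and $P_t$ have been measured.

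We have located the critical sparsity only between $(3d)^{-10}$ and $20/d$, and we have not treated estimation from finite samples. For a marginal effect or for several treatments, Theorem 1 is a sufficient condition only, since such an effect can be identifiable despite a short confounding path. It remains open whether the size of the smallest hedge [Shpitser and Pearl, 2006] governs the width in that generality.

## Appendix: Proof of Lemma 3

Fix a term of (10), with indices $E'$, $j$ and $i$, and call it $\gamma(v)$. It vanishes if $i<j$, so assume $i>j$. Let $S=V^{(i)}\setminus E'$ and

$$\Delta=Q[S]\,Q[S\setminus\{i,j\}]-Q[S\setminus\{i\}]\,Q[S\setminus\{j\}].$$

The term $\gamma$ is the absolute logarithm of the ratio of these two products. By Lemma 1 each product is at least $P(v^{(i)})^2$. Hence

$$\gamma(v)\le|\Delta|\,/\,P(v^{(i)})^2. \tag{28}$$

**Step 1: Expansion.** Fix $v$. Let $\xi$ be as in Lemma 1, and let $\xi'$ be an independent copy. For disjoint $M,A\subseteq S\setminus\{i,j\}$, put

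$$\Delta(M,A)=\tfrac12\,\mathbb E\Big[(\xi_i-\xi_i')(\xi_j-\xi_j')\prod_{k\in M}(\xi_k\xi_k'-1)\prod_{k\in S\setminus(M\cup A\cup\{i,j\})}\xi_k\xi_k'\Big]. \tag{29}$$

Then $\Delta=\Delta(\emptyset,\emptyset)$. For any $k$ in the last product,

$$\Delta(M,A)=\Delta(M\cup\{k\},A)+\Delta(M,A\cup\{k\}). \tag{30}$$

Let $\Psi=E\cup\{i\}\cup\{k:v_k\ne0\}$, and call $k$ *quiet* if $N_D[k]\cap\Psi=\emptyset$. Given $(M,A)$, call a vertex of $S\setminus A$ *open* if it is not quiet or if it lies in $N_H[M]$. Let $C$ be the component of $j$ in the subgraph of $H$ induced by the open vertices.

Starting from $(\emptyset,\emptyset)$, apply (30) to the first vertex $k\in S\setminus(C\cup A)$ that is adjacent to $C$ in $H$. Continue in both branches, and stop when no such vertex exists. This writes $\Delta$ as a sum over the leaves of a finite binary tree.

The chosen vertex is never open, so it is quiet and lies outside $N_H[M]$. Open vertices stay open along a branch. Consequently:

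(a) All members of $M\cup A$ are quiet, and no two members of $M$ are adjacent in $H$.

(b) $M\subseteq C$, and every member of $A$ is adjacent to $C$ in $H$.

(c) Different leaves have different sets $M$, because the vertex at which their branches part belongs to exactly one of the two sets.

**Step 2: The value of a leaf.** At a leaf, no edge of $H$ joins $C$ to $S\setminus(C\cup A)$. By Lemma 1, the expectation (29) factors over these two sets. If $i\notin C$, the integrand over $C$ changes sign when $\xi$ and $\xi'$ are exchanged, so the leaf has value zero. This settles the case $L=\infty$.

Suppose $i\in C$. In (29), take absolute values, and bound the factors for $i$, $j$ and $N_H[M]\setminus M$ by one. By (a), the factors for the members of $M$ are then independent of each other and of the remaining product. By Lemma 2, each has expectation $1-Q[\{k\}]^2\le2(d+1)\epsilon\le3d\epsilon$. Thus

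$$|\Delta(M,A)|\le(3d\epsilon)^{|M|}\;Q\big[S\setminus(N_H[M]\cup A\cup\{i,j\})\big]^2. \tag{31}$$

**Step 3: A witness for each nonzero leaf.** Let $D^3$ be the graph joining vertices at distance at most three in $D$. Its degrees are at most $d^3$. For a leaf with $i\in C$, let $K$ be the component of $j$ in the subgraph of $D^3$ induced by $M\cup\Psi$.

Every vertex of $C$ is open, so it is within $D$-distance one of a vertex of $M\cup\Psi$. Choose such a vertex as its anchor, taking the vertex itself when possible. Anchors of adjacent vertices are within distance three, so all anchors lie in $K$. Since $C$ contains a path from $j$ to $i$,

$$M\cup\{i,j\}\subseteq K,\qquad C\subseteq N_D[K],\qquad |K|\ge\frac{|C|}{d+1}\ge\frac{L}{2d+2}. \tag{32}$$

Define two sets that depend only on $K$ and $M$:

$$F=K\setminus(M\cup E\cup\{i\}),\qquad O=M\cup\big(N_D[N_D[K]]\setminus K\big).$$

All entries of $v$ on $F$ are nonzero. The set $O$ is disjoint from $\Psi$, because $M$ is quiet and $K$ is a whole component. So $v$ is zero on $O$.

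Furthermore, $N_H[M]\cup A\subseteq O$. Indeed, a vertex of this set outside $M$ is not in $\Psi$ by (a), hence not in $K$, and it is within distance two of $K$ by (b) and (32). Put

$$R_{K,M}(v)=\mathbf 1[v=0\text{ on }O]\ \frac{Q[V^{(i)}\setminus(O\cup E\cup\{i\})](v)}{P(v^{(i)})}.$$

By (28), (31), (c) and monotonicity,

$$\gamma(v)\le\sum_{K,M}(3d\epsilon)^{|M|}\ \mathbf 1[v_k\ne0\text{ for all }k\in F]\ R_{K,M}(v)^2. \tag{33}$$

Here $K$ ranges over the $D^3$-connected sets that contain $i$ and $j$ and have size at least $L/(2d+2)$, and $M$ ranges over the subsets of $K\setminus(E\cup\{i\})$. These ranges do not depend on $v$.

**Step 4: Averaging over $v$.** We claim that

$$\mathbb E_P\,R_{K,M}\le q^{m+1}. \tag{34}$$

To see this, drop the indicator conditions on variables after $i$. Averaging then cancels the denominator $P(v^{(i)})$. Sum what remains over $v_i,v_{i-1},\ldots,v_1$ in turn. A variable inside $Q[\cdot]$ is removed by (Q3). A variable in $O$ contributes a factor of one. Each of the at most $m+1$ other variables contributes at most $q$.

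We have no bound on the second moment of $R_{K,M}$, so we take cube roots in (33). Subadditivity of the cube root, Hölder's inequality, (5) and (34) give

$$\mathbb E_P\,\gamma^{1/3}\le\sum_{K,M}(3d\epsilon)^{|M|/3}\,\epsilon^{|F|/3}\,(\mathbb E_PR_{K,M})^{2/3}\le q^{m+1}\sum_K\Big(\frac{\rho}{6d^3}\Big)^{|K|-m-1}. \tag{35}$$

In the last step, $M$ and $F$ partition a set of at least $|K|-m-1$ vertices, and $2(3d\epsilon)^{1/3}\le\rho/(6d^3)\le1$.

A graph of maximum degree $g$ has at most $(eg)^{s-1}$ connected vertex sets of size $s$ containing a given vertex [Borgs *et al.*, 2013]. For fixed $j$, the number of pairs $(K,i)$ with $i\in K$ and $|K|=s$ is therefore at most $s(3d^3)^{s-1}\le(6d^3)^{s-1}$. Summing (35) over $i$ and using $\rho<\frac12$, we get

$$\sum_i\mathbb E_P\,\gamma^{1/3}\le q^{m+1}(6d^3)^m\sum_{s\ge L/(2d+2)}\rho^{\,s-m-1}\le2q^{m+1}(6d^3)^m\rho^{\,L/(2d+2)-m-1}.$$

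There are $m2^{m-1}\le4^m/2$ choices of $(E',j)$. Finally, $\min\{1,\Gamma\}\le\Gamma^{1/3}$, which is at most the sum of $\gamma^{1/3}$ over the terms of (10). Hence

$$\mathbb E_P\min\{1,\Gamma\}\le q^{m+1}(24d^3)^m\rho^{\,L/(2d+2)-m-1}\le\delta^2/4.\qquad ■$$
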